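\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}

\title{Adaptive Noisy Tensor Completion\\ with Near-Optimal Observation Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
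\maketitle

\begin{abstract}
Adaptive sampling can complete a noisy low-rank matrix when only one of its two singular subspaces is incoherent. We study the same problem for tensors of arbitrary order, in the tensor-train format or any other tree format of bounded degree. The observed tensor is the sum of arbitrary noise $\bE$ and a low-rank tensor with $\Phi$ parameters and one-sided coherence $\mu$. We give a polynomial-time algorithm that reads $\widetilde O(\mu\Phi)$ entries and returns a tensor of the prescribed ranks with error $O(\sqrt N)\|\bE\|$, where $N$ is the number of nodes of the tree. No condition number is involved. A second algorithm reads $\widetilde O(\mu\Phi+\Phi/\epsilon)$ entries and has error $(1+\epsilon+O(\|\bE\|/\sigma))\|\bE\|$, provided that $\|\bE\|$ is at most a small multiple of $\sigma/\sqrt{\log N}$, where $\sigma$ is the smallest nonzero singular value of an unfolding. For trains of order $d$, mode size $n$ and rank $r$, we have $\mu\Phi\le\mu dnr^2$. We prove that $\Omega(\mu dnr^2)$ entries are necessary even without noise, and that passive sampling needs $\Omega(n^{d-5})$.
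\end{abstract}

\section{Introduction}

Recommender systems made it a basic question how many entries determine a low-rank matrix. In the passive model the entries are drawn at random. Nuclear norm minimization \citep{CR09} is now known to match the lower bound of \citet{CT10} in that model \citep{Hariri26,Yan26}. These results need both the row space and the column space to be incoherent.

An adaptive algorithm chooses each entry after seeing the earlier ones. \citet{KS13,KS14} showed that incoherence of one side is then enough. \citet{BZ16} allowed bounded adversarial noise, and \citet{R22}, our starting point, let the number of observations follow a running estimate of the subspace error. Both must control the error that a noisy basis passes on to later steps. Their error bounds grow like the square root of the noise level.

Much more is at stake for a tensor of order $d$ with modes of size $n$. It has $n^d$ entries, but a tensor train of rank $r$ has at most $dnr^2$ parameters. The general passive guarantees for efficient algorithms need about $n^{d/2}$ entries \citep{BM16,MS18,CLX22}. The adaptive algorithm of \citet{KS13} is linear in $n$, but it treats noiseless tensors and is exponential in $d$. \citet{Z19} handles noise for Tucker tensors of order three. Without noise, trains can also be learned from queries and counterexamples as multiplicity automata \citep{BBBKV00}.

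In practice one uses cross approximation \citep{OT10,BGK13}, which reads $O(dnr^2)$ entries per sweep. Its theory concerns well-chosen index sets and gives no efficient way to find them. The known bounds have the form $K^{\lceil\log_2d\rceil}$ times the noise, where $K$ depends on the rank or on the conditioning of the chosen submatrices \citep{S14,O19,Q22}. The sampling algorithms of \citet{N19} and \citet{HNP23} are closer to ours, but their bounds multiply a stability constant at every level of the tree. To our knowledge, no efficient algorithm has been shown to be stable under arbitrary noise while reading a number of entries nearly linear in the number of parameters.

We give such algorithms under the one-sided incoherence assumption of adaptive matrix completion. For tensor trains the results are as follows.
\begin{itemize}
\item At every noise level, $\widetilde O(\mu dnr^2)$ entries give error $O(\sqrt d)$ times the noise (Theorem~\ref{thm:all}). Up to a constant, this is the worst-case guarantee of the TT-SVD algorithm, which reads all $n^d$ entries \citep{O11,G10,Simons26}.
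\item If the noise is below the smallest singular value by a factor of order $\sqrt{\log d}$, a nearly linear number of entries gives an error factor independent of $d$. This factor tends to $1+\epsilon$ as the noise decreases (Theorem~\ref{thm:sharp}).
\item The count $\mu dnr^2$ is optimal up to logarithms in all four parameters when $n\ge\mu r$. An algorithm with only $\kappa$ rounds of adaptivity needs $\frac12n^{\lfloor(d-5)/\kappa\rfloor}$ entries (Theorem~\ref{thm:lower}).
\end{itemize}

The difficulty is that each of the $d$ cores must be learned from about as many entries as it has parameters, so each step makes an error comparable to the noise. Our first algorithm schedules its sampling so that each such error is amplified only $O(\log d)$ times, each time by $1+O(1/\log d)$. The second keeps the errors from adding up. Whenever two blocks of cores are joined, it corrects all their cores with one shared regression.

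Several ingredients are known. Regression by leverage scores is from \citet{DMM08}, and \citet{BRMR24} use it for trains. Learning subspaces from the leaves to the root follows \citet{N19} and \citet{HNP23}. \citet{S14} used balanced splitting to analyze cross approximation. Curvature bounds for tree formats appear in \citet{LRSV13}, and \citet{GNT24} study optimal sampling in tangent spaces. We prove the order-independent estimates that we need.

The results apply when single entries are expensive but can be chosen, as in surrogate modelling and the compression of multivariate functions. They have limits. We do not know whether an error factor independent of $d$ is possible at every noise level in polynomial time with nearly linearly many entries. Coherence can be exponentially large in $d$ for some tensors. Finally, our guarantees are in Frobenius norm, and we do not impose the column-by-column online order of \citet{BZ16}.

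\section{Preliminaries}

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\op$ for the operator norm, $\sigma_k(\cdot)$ for the $k$th largest singular value and $A^+$ for the pseudoinverse. An \emph{isometry} is a matrix with orthonormal columns. The orthogonal projection onto a subspace $U$, or onto the range of a matrix $U$, is $P_U$. A matrix applied to some modes of a tensor acts as the identity on the others.

Let $\tree$ be a tree with $N\ge2$ nodes and root $o$. The set of children of $v$ is $\ch(v)$, and $|\ch(v)|\le b$. We treat $b$ as a constant. Node $v$ carries a mode of size $n_v\ge1$. Let $X_v$ be the joint index set of the modes in the subtree of $v$, and let $Y_v$ be that of the other modes. The \emph{unfolding} $\bL^{(v)}$ of a tensor $\bL$ is its arrangement as an $X_v\times Y_v$ matrix. The tensor has \emph{ranks at most $(r_v)$} if $\operatorname{rank}\bL^{(v)}\le r_v$ for every $v$, where $r_o=1$. The number of parameters is
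\[
\Phi=\sum_v\Phi_v,\qquad \Phi_v=n_vr_v\prod_{w\in\ch(v)}r_w .
\]
A path with $d$ nodes gives tensor trains, with $\Phi\le dnr^2$. A binary tree with $n_v=1$ at the inner nodes gives the hierarchical Tucker format, with $\Phi=O(dnr+dr^3)$. A star gives Tucker tensors of fixed order, and two nodes give matrices.

\medskip
\noindent\textit{Definition.} A tensor $\bL$ of ranks at most $(r_v)$ has \emph{coherence at most $\mu$}, where $\mu\ge1$, if for every $v$ the row space $V$ of $\bL^{(v)}$ satisfies
\[
\max_{y\in Y_v}\|P_Ve_y\|^2\le\frac{\mu r_v}{|Y_v|}.
\]
Nothing is assumed about column spaces. For example, a linear combination of $r$ Walsh characters has coherence at most $1$ on every tree, with $r_v=r$ for $v\ne o$.

\medskip
A \emph{frame} is a family of isometries
\[
U_v=\Big(I_{n_v}\otimes\bigotimes_{w\in\ch(v)}U_w\Big)A_v ,
\]
where the \emph{core} $A_v$ is an isometry with $r_v$ columns. We put
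\[
P_v=P_{U_v},\qquad B_v=\prod_{w\in\ch(v)}P_w,\qquad Q_v=B_v-P_v .
\]
List the nodes in post-order. Let $\Pi_u$ be the product of the commuting projections $P_w$ over the nodes $w$ that precede $u$. Then $\Pi_u=B_u\Pi_u'$, where $\Pi'_u$ is a projection acting on $Y_u$. With $R_u=Q_u\Pi'_u=\Pi_u-P_u\Pi_u$, telescoping gives a decomposition into mutually orthogonal projections:
\begin{equation}\label{eq:tel}
I=B_o+\sum_{u\ne o}R_u .
\end{equation}

Suppose that $B_oH=H$, and let $V_u$ be the row space of $H^{(u)}$. The \emph{tangent space} at $H$ is
\[
\cT(H)=\range(B_o)+\sum_{u\ne o}\range(Q_u)\otimes V_u .
\]
Since $\Pi'_uH=H$, the summand for $u$ lies in $\range(R_u)$. So the sum is orthogonal, and its dimension is at most $\Phi$. We write $\sigma(H)=\min_{u\neq o}\sigma_{r_u}(H^{(u)})$.

To \emph{round} a tensor $W$, build a new frame on the non-root nodes in post-order. Take for $U_u$ the $r_u$ leading left singular vectors of $(\Pi_uW)^{(u)}$, chosen in $\range(B_u)$. The result is $\widehat W=B_oW$. This is the usual sequential SVD.

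Given a distribution $\pi$ on row indices, a \emph{sampler} $S$ with $t$ rows has independent rows $e_i^\top/\sqrt{t\pi_i}$ with $i\sim\pi$. It satisfies $\Ex S^\top S\preceq I$. For an isometry $U$ with $k$ columns, the \emph{leverage sampler} uses $\pi_i=\|U_{i:}\|^2/k$. A \emph{uniform column sampler} $\Omega$ is the transpose of a sampler with uniform $\pi$, so $\Ex\,\Omega\Omega^\top=I$.

All computed tensors are stored by their cores. Inner products, orthonormalization and rounding then take polynomial time \citep{O11,G10}. So does drawing an index with probability proportional to its squared entry, one mode at a time. Applying this to a uniformly chosen column of $U$ gives leverage sampling. It covers $\cT(H)$, which has an orthonormal basis of tensors that differ from $H$ in one core. We count real arithmetic operations and assume exact SVDs of explicitly stored matrices.

Both algorithms use the same recursion. A \emph{cluster} $C$ is a connected set of nodes. Its \emph{top} is its node nearest the root, and $\partial C$ is the set of children of nodes of $C$ that lie outside $C$. To \emph{split} a cluster with $|C|\ge2$, walk down from the top, always to the child with the most descendants in $C$. Stop at the first node $u$ whose subtree in $C$ has at most $|C|/2$ nodes. Call that subtree $C_1$, and put $C_2=C\setminus C_1$.

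The subtree in $C$ of the parent of $u$ has more than $|C|/2$ nodes and at most $(b+1)|C_1|$ nodes. Hence both parts have at most $(1-\frac1{2b+2})|C|$ nodes. Recursive splitting of $\tree$ therefore has depth at most
\[
h=\lceil(2b+2)\ln N\rceil\ge3 .
\]

\section{Main Results}

We may read any entry of
\[
\bM=\bL+\bE,
\]
where $\bL$ has ranks at most $(r_v)$ and coherence at most $\mu$. The noise $\bE$ is an arbitrary fixed tensor. The algorithms know $\tree$, $(r_v)$ and $\mu$, but they do not know $\nu:=\|\bE\|$ or any singular value. We give the two algorithms, then the lower bounds, and then the supporting lemmas.

The first algorithm replaces each finished subtree $w$ by a short weighted list of its indices, stored as a matrix $S_w$ with $|X_w|$ columns. For a cluster $C$, put $S_C=\bigotimes_{w\in\partial C}S_w$, with the identity on the modes of $C$.

\begin{algorithm}[ht]
\caption*{\textbf{LRTS:} Low-rank tensor estimation by nested sampling.}
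\textbf{Parameters:} $\eta=\frac1{4h}$, \ $s_v=\lceil8\mu r_v\ln(100Nr_v)\rceil$, \ $t_v=\lceil2\eta^{-2}r_v\ln(100Nr_v)\rceil$.\\
\textbf{Procedure} $\textsc{Span}(C)$:
\begin{algorithmic}[1]
\IF{$C=\{v\}$}
\STATE Draw a uniform column sampler $\Omega$ on $Y_v$ with $s_v$ columns and observe $S_C\bM^{(v)}\Omega$.
\STATE Return its $r_v$ leading left singular vectors (a full basis if it has fewer rows).
\ENDIF
\STATE Split $C$ at $u$ into $C_1,C_2$, and set $U_1=\textsc{Span}(C_1)$.
\STATE Draw a leverage sampler $S$ for $U_1$ with $t_u$ rows, and set $S_u=SS_{C_1}$.
\STATE Set $U_2=\textsc{Span}(C_2)$ and $J=U_1(SU_1)^+$.
\STATE Return an orthonormal basis of $\range(JU_2)$ (a coordinate vector if $JU_2=0$).
\end{algorithmic}
\textbf{Output:} With $U=\textsc{Span}(\tree)$, draw $x$ with probability $U(x)^2$ and return $\widehat\bL=\frac{\bM(x)}{U(x)}\,U$.
\end{algorithm}

\begin{theorem}\label{thm:all}
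For every $\bE$, algorithm $\mathbf{LRTS}$ reads $O(\mu\Phi\log^{3b+1}\Phi)$ entries in $N+1$ rounds and runs in time $\mathrm{poly}(\mu,\Phi)$. It returns a tensor of ranks at most $(r_v)$ that, with probability at least $3/4$, satisfies
\[
\|\widehat\bL-\bL\|\le17\sqrt N\,\|\bE\| .
\]
From $O(\log\frac1\delta)$ independent runs one obtains error $51\sqrt N\|\bE\|$ with probability $1-\delta$.
\end{theorem}

We first bound the error of the subspace returned by each call, and then account for the final scalar. For a cluster $C$ with top $v$, let $U_C$ be the returned isometry, and put
\[
G_C=S_C\bL^{(v)},\qquad e(C)=\|(I-P_{U_C})G_C\|^2 .
\]
Call the sampler in line 2 \emph{good} if $V^\top\Omega\Omega^\top V\succeq\frac12I$, where $V$ is an orthonormal basis of the row space of $\bL^{(v)}$. Call the sampler in line 5 \emph{good} if $U_1^\top S^\top SU_1\succeq(1-\eta)I$. Let $\cG_C$ be the event that all samplers drawn during the call on $C$ are good.

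\begin{lemma}\label{lem:prop}
If the recursion below $C$ has depth at most $j$, then $\Ex[\one_{\cG_C}e(C)]\le8|C|(1+3\eta)^j\nu^2$.
\end{lemma}

\begin{proof}
Assign the randomness of line 2 to the node $v$, and that of line 5 to the node $u$. By induction in order of creation, $S_u$ depends only on randomness assigned to the subtree of $u$. So matrices $S_w$ belonging to disjoint subtrees are independent. Since $S_u=SS_{C_1}$ and $\Ex[S^\top S\mid U_1,S_{C_1}]\preceq I$, the same induction gives
\begin{equation}\label{eq:unbiased}
\Ex\,S_u^\top S_u\preceq I,\qquad\Ex\,S_C^\top S_C\preceq I .
\end{equation}

Let $C=\{v\}$ and $P=P_{U_C}$. The observed block is $G_C\Omega+S_C\bE^{(v)}\Omega$, and its first term has rank at most $r_v$. Optimality of the SVD and the triangle inequality give
\[
\|(I-P)G_C\Omega\|\le2\|S_C\bE^{(v)}\Omega\| .
\]
The rows of $(I-P)G_C$ lie in the span of $V$. So for good $\Omega$ we have $e(C)\le8\|S_C\bE^{(v)}\Omega\|^2$. By \eqref{eq:unbiased}, the expectation of the right side is at most $8\nu^2$.

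Now let $C$ be split at $u$, and put
\[
Z=(I-P_{U_1})G_C,\qquad Z'=(I-P_{U_2})G_{C_2}.
\]
We have $SG_C=G_{C_2}$. If $S$ is good, then $JSP_{U_1}=P_{U_1}$. The columns of $JP_{U_2}G_{C_2}$ lie in $\range(U_C)$, and
\[
G_C-JP_{U_2}G_{C_2}=Z-JSZ+JZ' .
\]
The first term on the right is orthogonal to the other two. Moreover, $\|J\|_\op^2\le(1-\eta)^{-1}$ and $\|JSZ\|\le(1-\eta)^{-1}\|U_1^\top S^\top SZ\|$. Thus, for good $S$,
\[
e(C)\le\|Z\|^2+\frac{1+1/\eta}{(1-\eta)^2}\|U_1^\top S^\top SZ\|^2+\frac{1+\eta}{1-\eta}\,e(C_2).
\]
Conditionally on everything drawn before $S$, Lemma~\ref{lem:samp} gives $\Ex\|U_1^\top S^\top SZ\|^2\le\eta^2\|Z\|^2$. Since $\eta\le\frac1{12}$,
\[
\Ex[\one_{\cG_C}e(C)]\le(1+3\eta)\Big(\Ex[\one_{\cG_{C_1}}\|Z\|^2]+\Ex[\one_{\cG_{C_2}}e(C_2)]\Big).
\]
Finally, $Z$ is obtained from $(I-P_{U_1})G_{C_1}$ by applying the matrices $S_w$ with $w\in\partial C\setminus\partial C_1$. Their subtrees are disjoint from each other and from the subtree of $u$. Independence and \eqref{eq:unbiased} give $\Ex[\one_{\cG_{C_1}}\|Z\|^2]\le\Ex[\one_{\cG_{C_1}}e(C_1)]$. The claim follows by induction.
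\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Every row of every $S_w$ is a multiple of a coordinate vector. So line 2 reads at most $n_vs_v\prod_{w\in\ch(v)}t_w$ entries, in one round. Summing over $v$ gives the stated count.

The matrix $J$ acts on a single mode of $U_2$, so it raises no rank at a node of $C_2$. Its range lies in that of $U_1$, so the ranks at nodes of $C_1$ are at most those of $U_1$. By induction the output has the prescribed ranks and all intermediate tensors have polynomial-size cores.

By Lemma~\ref{lem:samp}, each of the fewer than $2N$ samplers is bad with probability at most $1/(100N)$. Hence $\Pr(\cG_\tree)\ge0.98$. Put $Z=\bL-P_U\bL$. Since $8(1+3\eta)^h\le8e^{3/4}\le17$, Lemma~\ref{lem:prop} gives $\Ex[\one_{\cG_\tree}\|Z\|^2]\le17N\nu^2$. Also
\[
\widehat\bL-\bL=\frac{(Z+\bE)(x)}{U(x)}\,U-Z .
\]
The expectation of its squared norm over $x$ is at most $\|Z+\bE\|^2+\|Z\|^2\le3\|Z\|^2+2\nu^2$. Therefore $\Ex[\one_{\cG_\tree}\|\widehat\bL-\bL\|^2]\le52N\nu^2$. By Markov's inequality the error exceeds $17\sqrt N\nu$ with probability at most $0.2+0.02$. The last assertion follows from Lemma~\ref{lem:med}.
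\end{proof}

\bigskip
The factor $\sqrt N$ appears because the errors of the $N$ cores add up. The second algorithm removes it. We now assume that $r_v$ is the exact rank of $\bL^{(v)}$. In particular $r_v\le n_v\prod_{w\in\ch(v)}r_w$, so $r_v^2\le\Phi_v$. We write $\sigma=\sigma(\bL)$.

The algorithm builds a frame. When it treats a cluster $C$ with top $v$, the isometries $U_w$ for $w\in\partial C$ are already available and stay fixed during the call. Put
\[
B_C=\prod_{w\in\partial C}P_w,\qquad\cH_C=\range(B_C)\otimes\R^{s}\subseteq\R^{X_v\times s},
\]
where $s$ is the number of sampled columns.

We identify $\cH_C$ isometrically with the tensor space of a smaller tree $C^+$. This tree consists of $C$ and a new root above $v$ with a mode of size $s$. A node $u\in C$ has mode size $n_u\prod_{w\in\ch(u)\setminus C}r_w$ in $C^+$. Tangent spaces and rounding below refer to $C^+$. The identification preserves the nonzero singular values of all unfoldings.

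The routine $\textsc{Reg}(F,\cS,K)$ of Lemma~\ref{lem:reg} reads $O(k(K+\log k))$ entries of $F$, where $k=\dim\cS$. With probability at least $24/25$ it returns $W\in\cS$ such that
\begin{equation}\label{eq:reg}
\|W-P_\cS F\|\le K^{-1/2}\|F-P_\cS F\| .
\end{equation}

\begin{algorithm}[ht]
\caption*{\textbf{LRTR:} Low-rank tensor estimation by recursive refinement.}
\textbf{Parameters:} $K=2500h$, and the least odd integer $m\ge8\ln(4N/\delta)$.\\
\textbf{Procedure} $\textsc{Fit}(C)$, where $v$ is the top of $C$:
\begin{algorithmic}[1]
\STATE If $|C|>1$, split $C$ and call $\textsc{Fit}(C_1)$, then $\textsc{Fit}(C_2)$.
\FOR{$i=1,\dots,m$ (independent \emph{trials})}
\STATE Draw a uniform column sampler $\Omega$ on $Y_v$ with $s=\lceil12\mu r_v\ln(50r_v)\rceil$ columns.
\STATE Let $F=\bM^{(v)}\Omega$, whose entries are read only when $\textsc{Reg}$ asks for them.
\STATE If $|C|=1$, set $W=\textsc{Reg}(F,\cH_C,K)$.
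\STATE If $|C|>1$, set $H=\textsc{Reg}(F,\range(P_v)\otimes\R^s,K)$ and $W=\textsc{Reg}(F,\cT(H),K)$.
\STATE Round $W$. Record the result $\widehat W_i$, its cores on $C$, and its projection $\widehat P_i$ at $v$.
\ENDFOR
\STATE Install on $C$ the cores of the trial $j$ that minimizes $\operatorname{median}_i\|(I-\widehat P_j)\widehat W_i\|$.
\end{algorithmic}
\textbf{Output:} Call $\textsc{Fit}(\tree)$. Run lines 6 and 7 once more with $C=\tree$, $s=1$, $F=\bM$ and $K=1/\epsilon$, giving each regression failure probability $\delta/4$. Return the rounded tensor $\widehat\bL$.
\end{algorithm}

\begin{theorem}\label{thm:sharp}
There are absolute constants $c_0,c_1>0$ with the following property. Let $0<\epsilon\le1$ and $0<\delta\le\frac12$, and suppose that $\|\bE\|\le c_0\sigma/\sq h$. Algorithm $\mathbf{LRTR}$ reads
\[
O\Big(\mu\Phi\log^3(\mu\Phi)\log\frac N\delta+\frac\Phi\epsilon\log\frac1\delta\Big)
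\]
entries and runs in time polynomial in this number. It returns a tensor of ranks at most $(r_v)$ that, with probability at least $1-\delta$, satisfies
\[
\|\bM-\widehat\bL\|\le\Big(1+\epsilon+c_1\frac{\|\bE\|}{\sigma}\Big)\|\bE\| .
\]
In particular, $\|\widehat\bL-\bL\|$ is at most an absolute constant times $\|\bE\|$.
\end{theorem}

Put $\Lambda=400\nu$, and choose $c_0$ so that $\sqrt h\,\Lambda\le\sigma/5000$. We separate the error that a cluster inherits from the error that its own cores add:
\[
\beta(C)=\|(I-B_C)\bL\|,\qquad\lambda(C)=\|(B_C-P_v)\bL\| .
\]
We will show that each call ends with $\lambda(C)\le\Lambda$, whatever the size of $C$.

Let $V$ be an orthonormal basis of the row space of $\bL^{(v)}$. A trial is \emph{good} if
\[
\tfrac12I\preceq V^\top\Omega\Omega^\top V\preceq\tfrac32I,\qquad\|\bE^{(v)}\Omega\|\le5\nu,
\]
and its regressions satisfy \eqref{eq:reg}. By Lemma~\ref{lem:samp} and Markov's inequality, a trial is good with probability at least $21/25$, conditionally on the past.

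\begin{lemma}\label{lem:trial}
Let $K\ge1$ and $\beta(C)\le\Lambda\min\{\sqrt h,\sqrt K/50\}$. If $|C|>1$, suppose also that $\lambda(C)\le\sqrt2\Lambda$. Then a good trial satisfies $\|\widehat W-G\|\le\Lambda/10$, where $G=B_C\bL^{(v)}\Omega$. If $|C|>1$, it also satisfies
\[
\dist(G,\cT(H))\le32\Lambda^2/\sigma,\qquad\|\widehat W-W\|\le150\Lambda^2/\sigma .
\]
\end{lemma}

\begin{proof}
Write $L_\Omega=\bL^{(v)}\Omega$ and $\beta=\beta(C)$. The tensor $L_\Omega-G$ is orthogonal to $\cH_C$ and has norm at most $\frac54\beta$. So \eqref{eq:reg} shows that the regression output $W_\cS$ on a subspace $\cS\subseteq\cH_C$ satisfies
\begin{align}
\|W_\cS-G\|&\le K^{-1/2}\big(5\nu+\tfrac54\beta+\dist(G,\cS)\big)+5\nu+\dist(G,\cS)\notag\\
&\le\Lambda/20+2\dist(G,\cS).\label{eq:fit}
\end{align}
The tensor $G$ has rank at most $r_u$ at every $u\in C$, because $\Omega$ and each factor of $B_C$ act on only one side of the unfolding at $u$.

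If $|C|=1$, then \eqref{eq:fit} gives $\|W-G\|\le\Lambda/20$. Rounding is then a truncated matrix SVD, so $\|\widehat W-G\|\le\Lambda/10$.

Let $|C|>1$. We have $\|G-P_vG\|\le\frac54\sqrt2\Lambda$, so \eqref{eq:fit} gives $\|H-G\|\le4\Lambda$. Take $u\in C$ and $a\in\R^{X_u}$. Every slice of $a^\top\bL^{(u)}$ along $Y_v$ lies in the span of $V$, and therefore
\[
\|a^\top L_\Omega^{(u)}\|^2\ge\tfrac12\|a^\top\bL^{(u)}\|^2 .
\]
Hence $\sigma_{r_u}(L_\Omega^{(u)})\ge\sigma/\sqrt2$. This includes $u=o$, as $\|\bL\|\ge\sigma$. Weyl's inequality gives
\[
\sigma(H)\ge\sigma/\sqrt2-\tfrac54\sqrt h\,\Lambda-4\Lambda\ge\sigma/2 .
\]
Lemma~\ref{lem:tan} now gives $\dist(G,\cT(H))\le32\Lambda^2/\sigma$. By \eqref{eq:fit},
\[
\|W-G\|\le\Lambda/20+64\Lambda^2/\sigma\le\Lambda .
\]
So $\|W-H\|\le5\Lambda\le\sigma(H)/20$, and Lemma~\ref{lem:round} gives $\|\widehat W-W\|\le150\Lambda^2/\sigma$. Altogether, $\|\widehat W-G\|\le\Lambda/20+214\Lambda^2/\sigma\le\Lambda/10$.
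\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
There are $2N-1$ calls. By Hoeffding's inequality, with probability at least $1-\delta/2$ most trials are good in every call. Assume this event. We prove the following by induction on the recursion: if a call at depth $\ell$ starts with $\beta(C)^2\le\ell\Lambda^2$, then it ends with $\lambda(C)\le\Lambda$. The initial call has $\ell=0$ and $\beta=0$.

Suppose that $C$ is split at $u$. Write $B_C=B_{C_1}B'$, where $B'$ acts outside the subtree of $u$. Then $\beta(C_1)\le\beta(C)$, so the first subcall ends with $\lambda(C_1)\le\Lambda$. Next, $B_{C_2}=P_uB'$, so
\[
\beta(C_2)^2=\beta(C)^2+\|(B_{C_1}-P_u)B'\bL\|^2\le(\ell+1)\Lambda^2 .
\]
The second subcall therefore ends with $\lambda(C_2)\le\Lambda$. The decomposition
\[
B_C-P_v=(B_{C_1}-P_u)B'+(B_{C_2}-P_v)
\]
is orthogonal, so $\lambda(C)\le\sqrt2\Lambda$ before the trials. Since $\ell\le h$, Lemma~\ref{lem:trial} applies. It also applies if $|C|=1$.

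It remains to check the selection in line 8. Put $a=\Lambda/10$ and $\lambda_j=\|(B_C-\widehat P_j)\bL\|$. For every good trial $i$ and every trial $j$,
\[
\lambda_j/\sqrt2-a\le\|(I-\widehat P_j)\widehat W_i\|\le\tfrac54\lambda_j+a .
\]
The same bounds hold for the median over $i$. If $j$ is good, taking $i=j$ gives $\lambda_j\le\sqrt2a$, so its median is at most $2.8a$. The selected trial thus has $\lambda_j\le3.8\sqrt2\,a\le\Lambda$. This completes the induction.

In the last step $\beta=0$, $\lambda\le\Lambda$, $\Omega=1$ and $G=\bL$. With probability at least $1-\delta/2$ this step is a good trial. By Pythagoras and \eqref{eq:reg}, $\|\bM-W\|\le\sqrt{1+\epsilon}\,\dist(\bM,\cT(H))$. Lemma~\ref{lem:trial} gives
\[
\|\bM-\widehat\bL\|\le\sqrt{1+\epsilon}\,\Big(\nu+\frac{32\Lambda^2}\sigma\Big)+\frac{150\Lambda^2}\sigma\le(1+\epsilon)\nu+\frac{200\Lambda^2}\sigma ,
\]
which is the claimed bound.

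For the count, the regression spaces of a trial have dimension at most $s\Phi_v/r_v$ if $C=\{v\}$, and at most $r_vs+\sum_{u\in C}\Phi_u$ otherwise. Both are $O(\mu\log\Phi\sum_{u\in C}\Phi_u)$. Each node lies in at most $h+1$ clusters. Multiplying by the $m$ trials and by the oversampling factor $O(h+\log(\mu\Phi))$ gives the first term. The last step costs $O(\Phi(1/\epsilon+\log\Phi)\log\frac1\delta)$ entries.
\end{proof}

\bigskip
Any algorithm whose error is bounded by a multiple of $\|\bE\|$ is exact when $\bE=0$. The following noiseless lower bound therefore applies in the settings of both theorems.

\begin{theorem}\label{thm:lower}
Let $d\ge5$, $r\ge4$, $\mu\ge32$ and $n\ge\mu r$. There is a family of tensor trains of order $d$ and mode size $n$, all with the same exact ranks $r_j\le r$ and with coherence at most $\mu$, for which the following holds. Suppose that a randomized algorithm reads at most $q$ entries and recovers each member exactly with probability at least $2/3$. Then
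\[
q=\Omega(\mu dnr^2).
\]
If the algorithm reads its entries in $\kappa$ rounds, then also $q\ge\frac12n^{\lfloor(d-5)/\kappa\rfloor}$.
\end{theorem}

Passive sampling is the case $\kappa=1$. For $n\ge d$, polynomially many entries require $\Omega(d)$ rounds, so the $d+1$ rounds of $\mathbf{LRTS}$ are of optimal order as well.

\begin{proof}
Let $\rho=\lfloor r/2\rfloor-1\ge r/5$. Fix the following objects:
\begin{itemize}
\item disjoint sets $Z_0,Z_1,\dots,Z_\rho\subset[n]$ with $|Z_0|\ge n/2$ and $|Z_i|\ge n/(4\rho)$ for $i\ge1$;
\item a function $\psi:[n]\to\{\pm1\}$ that takes each value at least $\lfloor n/2\rfloor$ times;
\item a family $\mathcal A$ of at least $\mu\rho/6$ disjoint subsets of $[n]$, each of size $\lceil4n/(\mu\rho)\rceil\le5n/(\mu\rho)$.
\end{itemize}
Independently for $k=2,\dots,d-2$, choose uniformly at random
\[
p_k\in[n],\qquad z_k\in[n]\setminus\{p_k\},\qquad i_k\in[\rho],\qquad A_k\in\mathcal A .
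\]
For an index $x$, let $k=k(x)$ be the first position in $\{2,\dots,d-2\}$ with $x_k\ne p_k$. If $x_1\le\rho$, put
\[
\bL(x)=\psi(x_k)\,\one[x_d\in Z_{x_1}]+\tau\,\one[x_1=i_k,\ x_k=z_k,\ x_{k+1}\in A_k,\ x_d\in Z_0],
\]
or $\bL(x)=\one[x_d\in Z_{x_1}]$ if there is no such position. If $x_1>\rho$, put $\bL(x)=0$. The number $\tau>0$ is chosen below. We call the second term \emph{needle $k$}.

\emph{Ranks and coherence.} Consider the unfolding with rows $(x_1,\dots,x_j)$. Let $\phi_j$ be the value of $\psi$ at the first deviation from $p$ after position $j$, or $1$ if there is none. Reading off the rows shows that the row space is spanned exactly by the following functions:
\begin{itemize}
\item $\phi_j\one[x_d\in Z_i]+\tau g_i$ for $i\in[\rho]$, if $j\le d-3$, where $g_i$ collects the needles $k>j$ with $i_k=i$;
\item $\one[x_d\in Z_i]$ for $i\in[\rho]$, if $j\ge2$;
\item $\one[x_d\in Z_0]$, if $j\ge3$;
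\item $\one[x_{j+1}\in A_j,\ x_d\in Z_0]$, if $2\le j\le d-2$.
\end{itemize}
For $j\le d-3$, the function $\phi_j$ takes each sign on at least a quarter of its domain. At $\tau=0$ the listed functions are therefore linearly independent. They also lie in the span of indicators of disjoint sets, each of density at least $\min\{\frac1{16\rho},\frac2{\mu\rho}\}=\frac2{\mu\rho}$. So their span $V$ satisfies $\|P_Ve_y\|^2\le\mu\rho/(2n^{d-j})$ for all $y$.

The family is finite. By continuity, one sufficiently small $\tau>0$ keeps the functions independent and gives $\|P_Ve_y\|^2\le\mu\rho/n^{d-j}$ for all members. The rank $r_j$ then depends only on $j$ and lies between $\rho$ and $2\rho+2\le r$. Hence the coherence is at most $\mu$.

By averaging, we may now fix the random bits of the algorithm so that it succeeds on a random member with probability at least $2/3$.

\emph{Number of entries.} Given $p$, needle $k$ has $m=\rho(n-1)|\mathcal A|=\Omega(\mu nr^2)$ equally likely positions. Their supports are disjoint and lie in the region $\{x:k(x)=k\}$. The $d-3$ regions are disjoint, so some region $k$ receives at most $q/(d-3)$ queries in expectation. It receives more than $q'=3q/(d-3)$ queries with probability at most $1/3$.

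Fix all data except $(z_k,i_k,A_k)$, and run the algorithm with needle $k$ deleted. Its first $\lfloor q'\rfloor$ queries in region $k$ meet at most $q'$ positions of the needle. Suppose that the true position is not among them, and that the true run makes at most $q'$ queries in the region. Then the two runs coincide, and their common output is correct for at most one position. Thus
\[
\frac23\le\frac13+\frac{q'+1}m ,
\]
which gives $q=\Omega(dm)=\Omega(\mu dnr^2)$.

\emph{Number of rounds.} Let $\ell=\lfloor(d-5)/\kappa\rfloor$. We may assume that $\ell\ge1$. Simulate the algorithm as follows, stopping after $q$ queries. In round $j$, answer $0$ to a query that agrees with $p$ at all positions $2,\dots,1+j\ell$, and answer every other query correctly.

The answers in round $j$ depend only on the random data at positions up to $1+j\ell$. So each query of round $j$ is independent of the $\ell$ symbols $p_{2+(j-1)\ell},\dots,p_{1+j\ell}$. The simulation therefore differs from the true run with probability at most $qn^{-\ell}$. Its output is independent of $p_{d-3}$, because $1+\kappa\ell\le d-4$.

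On the other hand, $\bL$ determines $\phi_1$, and hence $p_2,\dots,p_{d-3}$ in turn. Indeed, $p_k$ is the only value of $x_k$ that leaves $\phi_{k-1}$ nonconstant. So $\frac23\le qn^{-\ell}+\frac1n$, which gives $q\ge\frac12n^\ell$.
\end{proof}

\bigskip
We now prove the lemmas used above. The first two hold on any rooted tree, for a frame with $r_u$ columns at each $u\ne o$ and a tensor $H=B_oH$. Their constants do not depend on the size of the tree. This is what allows the same error bound at every level of $\mathbf{LRTR}$.

\begin{lemma}\label{lem:tan}
If $G$ has ranks at most $(r_u)$ and $\Delta=\|G-H\|<\sigma(H)$, then $\dist(G,\cT(H))\le\Delta^2/\sigma(H)$.
\end{lemma}

\begin{proof}
Expand $G$ by \eqref{eq:tel}. The terms $B_oG$ and $(R_uG)^{(u)}P_{V_u}$ belong to $\cT(H)$. The remainders $(R_uG)^{(u)}(I-P_{V_u})$ lie in $\range(R_u)$, so they are mutually orthogonal.

The rows of $(R_uG)^{(u)}$ lie in the row space $V'$ of $G^{(u)}\Pi'_u$. This matrix has rank at most $r_u$, and it is within $\Delta$ of $H^{(u)}=H^{(u)}\Pi'_u$. Lemma~\ref{lem:angle} gives $\|P_{V'}-P_{V_u}\|_\op\le\Delta/\sigma(H)$. So the remainder for $u$ has norm at most $\|R_uG\|\Delta/\sigma(H)$. Finally, $R_uH=0$ gives
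\[
\sum_u\|R_uG\|^2=\sum_u\|R_u(G-H)\|^2\le\Delta^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
Let $\sigma(H)>0$, $W\in\cT(H)$ and $\alpha=\|W-H\|\le\sigma(H)/20$. Then rounding satisfies $\|\widehat W-W\|\le3\alpha^2/\sigma(H)$.
\end{lemma}

\begin{proof}
Write $\xi=W-H\in\cT(H)$ and $\sigma_H=\sigma(H)$. Since $\sigma_H>0$, the isometry $U_u$ spans the column space of $H^{(u)}$. We first note that
\begin{equation}\label{eq:rows}
\text{the rows of }(I-P_u)\xi^{(u)}\text{ lie in }V_u .
\end{equation}
To see this, consider the summand of $\cT(H)$ belonging to a node $w$. If $w$ is in the subtree of $u$, its elements have their rows at $u$ in $V_u$, because the slices along $Y_u$ of vectors in $V_w$ lie in $V_u$. For any other $w$, its elements are fixed by $P_u$. This follows from nesting if $w$ is an ancestor of $u$, and from $P_uH=H$ otherwise.

Hats will denote the projections of the frame built by rounding. Put $D_u=\widehat R_uW$. Then $W-\widehat W=\sum_uD_u$ is an orthogonal sum. We prove in post-order that
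\begin{equation}\label{eq:disc}
\|D_u\|\le\frac{5\alpha}{2\sigma_H}\|\widehat R_u\xi\| .
\end{equation}
Summing the squares of \eqref{eq:disc} proves the lemma.

If \eqref{eq:disc} holds at all nodes before $u$, then $\|W-\widehat\Pi_uW\|\le\alpha$, so $\|H-\widehat\Pi_uW\|\le2\alpha$. Put
\[
A=(\widehat\Pi_uW)^{(u)},\qquad H'=H^{(u)}\widehat\Pi'_u .
\]
Since $A\widehat\Pi'_u=A$, both $\|H^{(u)}-H'\|$ and $\|A-H'\|$ are at most $2\alpha$. In particular, $H'$ has column space $\range(U_u)$ and $\sigma_{r_u}(H')\ge0.9\sigma_H$. Let $V'$ be its row space.

Regard $D_u$ as its unfolding at $u$. The matrix $A-D_u$ is a best approximation of $A$ of rank at most $r_u$, so it is within $4\alpha$ of $H'$. By Lemma~\ref{lem:angle}, the projection onto its row space is within $1/2$ of $P_{V'}$ in operator norm. The rows of $D_u$ are orthogonal to that row space. Hence $\|D_uP_{V'}\|\le\frac12\|D_u\|$, and
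\[
\|D_u\|\le2\|D_u(I-P_{V'})\| .
\]
By \eqref{eq:rows}, $W^{(u)}$ is the sum of $P_u\xi^{(u)}$ and a matrix with rows in $V_u$. Multiplication by $\widehat\Pi'_u$ maps $V_u$ into $V'$. Therefore
\[
D_u(I-P_{V'})=\widehat Q_uP_u\,\xi^{(u)}\,\widehat\Pi'_u(I-P_{V'}),
\]
whose norm is at most $\alpha\|\widehat Q_uP_u\|$. Moreover,
\[
0.9\sigma_H\|\widehat Q_uP_u\|\le\|\widehat Q_uH'\|=\|\widehat R_uH\|\le\|D_u\|+\|\widehat R_u\xi\| .
\]
Together these give $\|D_u\|\le\theta(\|D_u\|+\|\widehat R_u\xi\|)$ with $\theta=2\alpha/(0.9\sigma_H)\le1/9$. Rearranging gives \eqref{eq:disc}.
\end{proof}

The remaining facts are standard.

\begin{lemma}\label{lem:angle}
Let $A$ have rank $k$, let $A'$ have rank at most $k$, and let $\|A-A'\|\le\Delta<\sigma_k(A)$. Then their row spaces $V,V'$ satisfy $\|P_V-P_{V'}\|_\op\le\Delta/\sigma_k(A)$.
\end{lemma}

\begin{proof}
We have $\sigma_k(A)\|P_V(I-P_{V'})\|_\op\le\|A(I-P_{V'})\|_\op\le\Delta$. This forces $\dim V'=k$. For subspaces of equal dimension, $\|P_V-P_{V'}\|_\op=\|P_V(I-P_{V'})\|_\op$.
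\end{proof}

\begin{lemma}\label{lem:samp}
Let $U$ be an isometry with $k$ columns. Let $S$ be a sampler with $t$ rows and $\pi_i\ge\|U_{i:}\|^2/\gamma$. For $0<\eta<1$,
\begin{align*}
\Pr[\lambda_{\min}(U^\top S^\top SU)\le1-\eta]&\le ke^{-\eta^2t/(2\gamma)},\\
\Pr[\lambda_{\max}(U^\top S^\top SU)\ge1+\eta]&\le ke^{-\eta^2t/(3\gamma)}.
\end{align*}
If $Z$ is fixed and $U^\top Z=0$, then $\Ex\|U^\top S^\top SZ\|^2\le\frac\gamma t\|Z\|^2$.
\end{lemma}

We use $\gamma=k$ for leverage samplers and $\gamma=\mu r_v$ for uniform column samplers.

\begin{proof}
The matrix $U^\top S^\top SU$ has mean $I$. It is a sum of $t$ independent positive semidefinite matrices of norm at most $\gamma/t$, so Lemma~\ref{lem:tropp} applies. The matrix $U^\top S^\top SZ$ is the average of $t$ independent copies of $U_{i:}^\top Z_{i:}/\pi_i$. Each has mean zero and expected squared norm at most $\gamma\|Z\|^2$.
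\end{proof}

\begin{lemma}\label{lem:med}
Let $m$ be odd. Suppose that each of $m$ independent random points is within distance $a$ of $z$ with probability at least $3/4$. With probability at least $1-e^{-m/8}$, the point whose median distance to the $m$ points is smallest is within $3a$ of $z$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, with the stated probability most points are within $a$ of $z$. Each of these has median distance at most $2a$. So the selected point is within $2a$ of a majority of the points, and one of those is within $a$ of $z$.
\end{proof}

\begin{lemma}\label{lem:reg}
Let $\cS$ be a subspace with orthonormal basis $U$ of size $k$, let $K\ge1$, and let $0<\delta\le\frac12$. For any vector $F$, one can read $O(k(K+\log k)\log\frac1\delta)$ entries of $F$ and compute $W\in\cS$ that satisfies \eqref{eq:reg} with probability at least $1-\delta$.
\end{lemma}

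\begin{proof}
Take a leverage sampler with $t=\lceil\max\{8k\ln(20k),720Kk\}\rceil$ rows. Put $W=U(SU)^+SF$ and $Z=F-P_\cS F$. By Lemma~\ref{lem:samp} and Markov's inequality, with probability at least $9/10$,
\[
\|W-P_\cS F\|^2\le4\|U^\top S^\top SZ\|^2\le\frac{80k}t\|Z\|^2\le\frac{\|Z\|^2}{9K}.
\]
Repeat independently and apply Lemma~\ref{lem:med}.
\end{proof}

\begin{lemma}[\textbf{\citealp{T12}}, Theorem 1.1]\label{lem:tropp}
Let $Y$ be a finite sum of independent positive semidefinite $k\times k$ matrices, each of operator norm at most $R$, with $\Ex Y=I$. For $0<\eta<1$,
\[
\Pr[\lambda_{\min}(Y)\le1-\eta]\le ke^{-\eta^2/(2R)},\qquad\Pr[\lambda_{\max}(Y)\ge1+\eta]\le ke^{-\eta^2/(3R)} .
\]
\end{lemma}

\end{document}
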